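# How Many Copies of the Matrix Do Multiple Right-Hand Sides Need?

Claude

*Autonomous unpublished manuscript*

We ask how many inequalities are needed to describe the convex hull of $t$ polyhedra that share a constraint matrix with $m$ rows, keeping one indicator variable for each polyhedron. Extra variables and equations are free. We show that $t+m2^{m-1}$ inequalities always suffice. On the other hand, for each $\epsilon>0$ there is a $C$ such that, for large $m$ and $2\le t\le 2^{m/(\log m)^C}$, some instances need $(1-\epsilon)mt$ inequalities. This is essentially one copy of the matrix for every right-hand side. Without the indicator variables, the same lower bound holds for $2\le t\le 2^{m^{1/C}}$.

**Key words:** extended formulation, disjunctive constraints, common constraint matrix, lower bound

**Running title:** Copies of the Matrix

---

Fix a matrix $A$ with $m$ rows and $n$ linearly independent columns, and $t\ge2$ vectors $b^{(h)}$ for which the polyhedra

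$$P^{(h)}=\{x \mid Ax\ge b^{(h)}\}\qquad 1\le h\le t$$

are nonempty. Let $\Delta$ be the simplex spanned by the unit vectors $e_1,\dots,e_t$, and put

$$Q=\operatorname{conv}\Big(\bigcup_h P^{(h)}\Big),\qquad Q^*=\operatorname{conv}\Big(\bigcup_h P^{(h)}\times\{e_h\}\Big).$$

A point $(x,\lambda)$ of $Q^*$ records the weight $\lambda_h$ given to each polyhedron. This is the set described by the linear relaxation of an ideal mixed-integer model with one binary variable for each $h$ (see [13]).

A *formulation* of a set is a finite system of linear equations and inequalities whose solutions are mapped onto the set by an affine map. Its *size* is the number of inequalities. Every formulation of $Q^*$ is also one of $Q$.

The formulation of Balas [1],

$$x=\sum_h x^h,\qquad Ax^h\ge\lambda_hb^{(h)},\qquad\lambda\in\Delta,$$

uses $t$ copies of $A$ and has size $(m+1)t$. Adding up the copies gives the system $Ax\ge\sum\lambda_hb^{(h)}$, $\lambda\in\Delta$, of size $m+t$. It defines a relaxation $T$ of $Q$. Jeroslow [6], Blair [3] and Balas [2] give conditions for $Q=T$, and Vielma [13] extends this line of work. Blair also shows that testing $Q=T$ is NP-hard.

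These results say when one particular short system is correct. We ask what can be done when it is not: does the common matrix allow some *other* formulation to avoid the $t$ copies? Let $f(m,t)$ be the least size of a formulation of $Q^*$, in the worst case over all instances with at most $m$ rows and $t$ right-hand sides. Since $Q^*$ projects onto $\Delta$,

$$t\le f(m,t)\le(m+1)t.$$

Both bounds turn out to be asymptotically attained. We first give a formulation with one block of variables for each feasible basis, however many right-hand sides there are (Theorem 1). Then we construct instances in which almost nothing can be saved on Balas's system (Theorem 2). A variant applies to $Q$ itself, for a smaller range of $t$ (Theorem 3). It follows that the worst-case cost $f(m,t)/t$ of a right-hand side falls from about $m$ to about $1$ as $\log t$ passes from $m/(\log m)^C$ to slightly more than $m$ (Theorem 4). Logarithms are to base 2 unless written $\ln$.

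The closest earlier lower bound we know is due to Conforti, Di Summa and Faenza [4]. They show that a polynomial-size formulation for the hull of two polytopes may need a number of extra variables linear in the dimension. Their result concerns neither a common matrix nor growth with $t$. Kwan, Sauermann and Zhao [8] construct polytopes with at most $N$ vertices, in dimension $N^{o(1)}$, that need size $N^{1-o(1)}$. Pelleriti and Pokutta [10] give explicit polytopes that need size exponential in the dimension. Estimates of this accuracy do not separate $t$ from $mt$ when $t$ is nearly exponential in $m$.

**Definitions.** A *basis* is a set $I$ of $n$ linearly independent rows of $A$. As in [3], $x_{I,h}$ is the solution of $A_Ix=b^{(h)}_I$. Let $\mathcal B_h$ be the set of bases that are feasible for the nondegenerate right-hand side

$$b^{(h)}-(\eta,\eta^2,\dots,\eta^m)$$

for all small $\eta>0$, and let $\mathcal B=\bigcup_h\mathcal B_h$. Letting $\eta\to0$ shows that $x_{I,h}\in P^{(h)}$ for $I\in\mathcal B_h$.

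A vector $c$ is *regular* if it lies in the cone generated by the rows of $A$, but not in the span of any $n-1$ of them. A basis *carries* $c$ if $c$ is a positive combination of its rows.

THEOREM 1. *The following system, with a vector $z^I\in R^n$ for each $I\in\mathcal B$, is a formulation of $Q^*$:*

$$\lambda\in\Delta,\qquad A_Iz^I\ \ge\sum_{h:\ I\in\mathcal B_h}\lambda_hb^{(h)}_I\quad\text{for all }I\in\mathcal B,\tag{1}$$

$$x=\sum_{I\in\mathcal B:\ I\text{ carries }c}z^I\quad\text{for all regular }c.\tag{2}$$

*Its size is $t+n|\mathcal B|\le t+n\binom mn\le t+m2^{m-1}$.*

Only finitely many of the vector equations (2) are distinct, and at most $|\mathcal B|+1$ are independent. Scalar equations of this kind are used in [5] to describe triangulations.

PROOF: Let $\mu_h(c)=\min\{cx\mid x\in P^{(h)}\}$. We claim that, for each regular $c$ and each $h$, exactly one $I\in\mathcal B_h$ carries $c$. The perturbed linear program has an optimal basis, whose multipliers are positive because $c$ is regular. Hence the optimal point is unique, and by nondegeneracy so is the basis. For this $I$ we have $cx_{I,h}=\mu_h(c)$.

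Suppose $x=\sum\lambda_hx^h$ with $\lambda\in\Delta$ and $x^h\in P^{(h)}$. Put $z^I=\sum_{h:\,I\in\mathcal B_h}\lambda_hx^h$. Then (1) holds. By the claim, each $\lambda_hx^h$ appears exactly once on the right of (2), so (2) holds.

Conversely, take a solution of (1)–(2) and a regular $c$. If $I$ carries $c$, then (1) gives $cz^I\ge\sum_{h:\,I\in\mathcal B_h}\lambda_h\mu_h(c)$. Summing over these $I$ and using the claim again,

$$cx\ge\sum_h\lambda_h\mu_h(c).$$

The $\mu_h$ are continuous on the cone generated by the rows of $A$, and equal $-\infty$ outside it. The regular vectors are dense in this cone. So the inequality holds throughout the cone, and no hyperplane separates $x$ from the polyhedron $\sum_{\lambda_h>0}\lambda_hP^{(h)}$. Thus $(x,\lambda)\in Q^*$. Q. E. D.

If the sets $\mathcal B_h$ coincide, (2) says that every $z^I$ equals $x$. We then recover $Q=T$ for polyhedra of the same shape, which is the nondegenerate case of [3, Theorem 2]. If $n$ or $m-n$ is fixed, the size in Theorem 1 is $t$ plus a polynomial in $m$.

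**Example 1.** In Example 3 of [3],

$$A=\begin{pmatrix}1&1\\0&1\\-1&1\end{pmatrix}\qquad b^{(1)}=\begin{pmatrix}14\\10\\2\end{pmatrix}\qquad b^{(2)}=\begin{pmatrix}15\\7\\3\end{pmatrix}$$

and $\lambda=(.5,.5)$ puts $(6,8.5)$ in $T\setminus Q$. Here $\mathcal B_1=\{12,23\}$ and $\mathcal B_2=\{13\}$, so (2) reads $x=z^{12}+z^{13}=z^{23}+z^{13}$. For this $\lambda$, (1) gives $z^{12}_2\ge5$ and $z^{13}_2\ge4.5$, which excludes the point. Each further right-hand side would add only the inequality $\lambda_h\ge0$.

In general Theorem 1 improves on Balas's system only when $t$ is exponential in $m$. The next result shows that this is nearly unavoidable.

THEOREM 2. *For every $\epsilon>0$ there is a $C$ with the following property. For all integers $s\ge C$ and $t\ge2$ there is an instance with $t$ right-hand sides, all data in $\{0,\pm1\}$, and at most*

$$s+(\log s)^C\log t$$

*rows, in which every formulation of $Q^*$ has size at least $(1-\epsilon)st$.*

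The proof uses four lemmas. The first supplies the instances.

LEMMA 1. *Let $u_1,\dots,u_t\in\{0,1\}^D$ and $v_1,\dots,v_s\in\{0,1\}^{D'}$. There is an instance with data in $\{0,\pm1\}$ and $s+2+4DD'$ rows in which $P^{(h)}$ is the simplex with vertices $(e_j,\ u_h\otimes v_j)$, $1\le j\le s$.*

PROOF: The variables are $w\in R^s$ and $y\in R^{D\times D'}$. We impose $w\ge0$, two inequalities expressing $\sum w_j=1$, and, for all $\alpha,\beta$,

$$\pm y_{\alpha\beta}\ge-u_{h\alpha},\qquad\pm\Big(y_{\alpha\beta}-\sum_jv_{j\beta}w_j\Big)\ge u_{h\alpha}-1.$$

The matrix has independent columns and does not depend on $h$. Since $0\le\sum_jv_{j\beta}w_j\le1$, the four displayed inequalities say exactly that $y_{\alpha\beta}=u_{h\alpha}\sum_jv_{j\beta}w_j$. Q. E. D.

We label these vertices by the set $V$ of pairs $(h,j)$. Two kinds of functions on $V$ extend to affine functions on $Q$: any function of $j$ alone, and any product of an affine function of $u_h$ with a linear function of $v_j$. On $Q^*$ we may also add any function of $h$ alone.

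**Example 2.** If all the $v_j$ are equal, the $P^{(h)}$ are translates of one simplex, and $Q^*$ has a formulation of size $s+t$. If the $u_h$ and $v_j$ are distinct unit vectors, $Q^*$ is a simplex and needs $st$ inequalities, but $A$ has more than $4st$ rows. We want the behavior of the second case with $DD'$ much smaller than $s$.

The next lemma is the covering bound of Yannakakis [14].

LEMMA 2. *Suppose the convex hull of a finite family $V$ of points has a formulation of size $M$. Then there are $R_0,\dots,R_M\subseteq V$ with the following property. If $\varphi$ is affine and nonnegative on $V$, each point with $\varphi>0$ lies in some $R_i$ that contains no zero of $\varphi$.*

PROOF: Choose a solution of the formulation above each point of $V$. Let $R_i$ consist of the points whose solution has positive slack in inequality $i$, and let $R_0=V$. By Farkas' lemma, $\varphi$ agrees on $V$ with a nonnegative combination of the slacks and the constant $1$. Use a term of this combination that is positive at the given point. Q. E. D.

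We will construct a random $\varphi$ that vanishes on about half of $V$, in such a way that a fixed set of more than a few points is unlikely to avoid its zeros. We use the polynomial designs of Nisan and Wigderson [9]. Slacks that are polynomials in the size of an intersection also appear in [8]. The counting in Lemma 3 is in the spirit of the disjointness arguments of Razborov [11] and of Kaibel and Weltge [7].

**Definitions.** An *$\ell$-design* is a list of $s\le2^\ell$ sets $G_1,\dots,G_s$, all of the same size $q\ge12\ell^2$, any two of which share at most $\ell$ elements. Let $a$ be a random subset of their union, containing each element independently with probability $p=1-2^{-1/q}$. Note that

$$p\le\frac1q,\qquad\frac p{1-p}\ge\frac{\ln2}q.$$

Put $k_j=|a\cap G_j|$. The index $j$ is *missed* if $k_j=0$. This has probability $1/2$.

LEMMA 3. *Let $S_1,\dots,S_t\subseteq\{1,\dots,s\}$. Let $\rho(a)$ be the number of $h$ for which $S_h$ contains a missed index. Let $\nu(a)$ be the largest number of missed indices in an $S_h$ that has no index with $k_j=1$ (zero if there is no such $S_h$). For positive integers $\rho,\nu$,*

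$$\Pr\{\rho(a)\le\rho,\ \nu(a)\ge\nu\}\le\rho\,(3/4)^{\min(\nu,6\ell)-1}.$$

PROOF: We may assume $\nu\le6\ell$. For each $a$ in the event, fix an $h$ that attains $\nu(a)$, and fix distinct missed indices $j_1,\dots,j_\nu\in S_h$. Let $H_i$ be the part of $G_{j_i}$ outside the other $\nu-1$ chosen sets. Then $|H_i|\ge q-6\ell^2\ge q/2$.

Let $Y$ range over the sets formed by taking at most one element from each of $H_1,\dots,H_{\nu-1}$. Each $Y$ is disjoint from $a$, so

$$\sum_Y\Pr\{a\cup Y\}=\Pr\{a\}\prod_{i<\nu}\Big(1+\frac{p|H_i|}{1-p}\Big)\ge(4/3)^{\nu-1}\Pr\{a\}.\tag{3}$$

We claim that a given set $a'$ equals $a\cup Y$ for at most $\rho$ pairs $(a,Y)$. Every index missed by $a'$ is missed by $a$, so $\rho(a')\le\rho$. Since $a'$ still misses $j_\nu\in S_h$, this leaves at most $\rho$ possibilities for $h$. Given $h$, we recover $Y$ as

$$Y=\{\omega\mid a'\cap G_j=\{\omega\}\text{ for some }j\in S_h\}.$$

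Indeed, an element of $Y\cap H_i$ is the only element of $a'$ in $G_{j_i}$. An element of $a$ cannot belong to the right side, since it would give $|a\cap G_j|=1$ with $j\in S_h$. This proves the claim.

Summing (3) over the event now bounds $(4/3)^{\nu-1}$ times its probability by $\rho$. Q. E. D.

**Definitions.** Take an $\ell$-design, an integer $J\ge1$, and unit vectors $d_1,\dots,d_t$, where we allow $t=1$. Let $g$ be a standard Gaussian vector independent of $a$. Put

$$\sigma_h=\operatorname{sign}(g\cdot d_h),\qquad\tau_j=\begin{cases}1&k_j=0\\-1&1\le k_j\le J\\0&k_j>J\end{cases}$$

$$Z=\{(h,j)\mid\sigma_h\tau_j=-1\},\qquad W=\{(h,j)\mid\sigma_h=\tau_j=1\}.$$

A fixed family of sets of pairs $(h,j)$ is a *cover* if, with probability one, every element of $W$ lies in a member of the family that is disjoint from $Z$.

LEMMA 4. *For every $\epsilon\in(0,1)$ there are $\delta>0$, $J$ and $\ell_0$, independent of $s$ and $t$, with the following property. If $\ell\ge\ell_0$ and $|d_h\cdot d_{h'}|\le\delta$ for all $h\ne h'$, then every cover has at least $(1-\epsilon)st$ members.*

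PROOF: Fix a nonempty set $R$ of pairs. Let $X=|R\cap W|$ if $R\cap Z=\emptyset$, and $X=0$ otherwise. Summing $X$ over the members of a cover gives at least $|W|$, and $\mathbb E|W|=st/4$. So it is enough to show

$$\mathbb EX\le\tfrac14+2\epsilon',\qquad\text{where }\epsilon'=\epsilon/8.\tag{4}$$

*Large values of $X$.* We require $\delta\le1/10$. There is an absolute constant $C_0$ such that any $\rho$ given signs $\sigma_h$ are all positive with probability at most $C_0\rho^{-4}$.

To see this we use Slepian's inequality [12]: for centered Gaussian variables of unit variance, the probability that all are positive does not decrease when the covariances are increased. So we may replace our variables by $(\xi_0+3\xi_i)/\sqrt{10}$, $1\le i\le\rho$, where the $\xi_i$ are independent standard Gaussians. Put $\theta=\sqrt{\ln\rho}$. If all these variables are positive, then either $\xi_0>3\theta$, or $\xi_i>-\theta$ for all $i\ge1$. The first event has probability at most $\rho^{-9/2}$. The second has probability at most $\exp(-\rho\Pr\{\xi_1>\theta\})=\exp(-\rho^{1/2-o(1)})$.

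Now apply Lemma 3 to the sets $S_h=\{j\mid(h,j)\in R\}$. Suppose $X>0$, so that $R\cap Z=\emptyset$. If $S_h$ contains a missed index, then $\sigma_h=1$, and therefore $S_h$ has no index with $k_j=1$. Consequently $X\le\rho(a)\nu(a)$. Moreover, given $a$, the probability that $X>0$ is at most $C_0\rho(a)^{-4}$. For any positive integer $K$ we obtain

$$\mathbb E[X;\ X>K^2]\ \le\ C_0\sum_{\substack{\rho\ge1,\ 1\le\nu\le s\\ \max(\rho,\nu)>K}}\rho^{-2}\,\nu\,(3/4)^{\min(\nu,6\ell)-1}.$$

The terms with $\nu>6\ell$ add up to $O(4^\ell(3/4)^{6\ell})$, which tends to zero with growing $\ell$. The others belong to the tail of a fixed convergent series. So we can fix $K$, depending only on $\epsilon$, such that for all large $\ell$

$$\mathbb E[X;\ X>K^2]\le\epsilon'.\tag{5}$$

*Comparison with fair signs.* Let $L=\lceil K^2/\epsilon'\rceil$. In the *fair model*, all the $\sigma_h$ and $\tau_j$ are independent and uniform on $\{\pm1\}$. Consider at most $L$ of the $\sigma_h$ and at most $L$ of the $\tau_j$. We can choose $\delta$, $J$ and $\ell_0$ so that their joint distribution is always within $\epsilon'/L$ of the fair one in total variation.

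For the $\sigma_h$, this holds because the covariance matrix tends to the identity as $\delta\to0$. For the $\tau_j$, at most $L^2\ell$ elements lie in two of the sets $G_j$ concerned, and $a$ avoids them all with probability at least $1-L^2/(12\ell)$. The remaining parts of these sets are disjoint. They avoid $a$ independently, each with a probability tending to $1/2$ as $\ell\to\infty$. Finally, $\Pr\{\tau_j=0\}\le qp/J\le1/J$.

*The fair model.* Let $R'$ be a nonempty set of pairs. Associate with $(h,j)$ the vector $(e_h,e_j)$ over $GF(2)$, and let $r$ be the rank of the vectors associated with $R'$. The event $R'\cap Z=\emptyset$ says that $\sigma_h=\tau_j$ for all $(h,j)\in R'$, so it has probability $2^{-r}$. Each associated vector has odd weight in its first $t$ coordinates, and only half of their span has this property. Hence $|R'|\le2^{r-1}$, and

$$\Pr\{R'\cap Z=\emptyset\}\le\frac1{2|R'|}.\tag{6}$$

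Reversing all signs shows that, given this event, each element of $R'$ is in $W$ with probability $1/2$.

*Conclusion.* If $|R|\le L$, take $R'=R$. Then $\mathbb EX\le1/4$ in the fair model. Since $X\le L$, we have $\mathbb EX\le1/4+\epsilon'$ in the actual model.

If $|R|>L$, take $R'\subseteq R$ with $L$ elements. By (6) and the comparison,

$$\mathbb E[X;\ X\le K^2]\le K^2\Big(\frac1{2L}+\frac{\epsilon'}L\Big)\le\epsilon'.$$

With (5) this gives $\mathbb EX\le2\epsilon'$. So (4) holds in both cases. Q. E. D.

PROOF OF THEOREM 2: We may assume $\epsilon<1$. Take $\delta,J,\ell_0$ from Lemma 4 for $\epsilon/2$. Let $\ell=\lceil\log s\rceil$, which is at least $\ell_0$ if $C$ is large. Choose a prime $q$ between $12\ell^2$ and $24\ell^2$. The graphs of $s$ distinct polynomials of degree less than $\ell$ over $GF(q)$ form an $\ell$-design $G_1,\dots,G_s$ in $GF(q)^2$.

The vector $v_j$ has one coordinate for each set $\beta\subseteq GF(q)^2$ with at most $2J$ elements. This coordinate is $1$ if $\beta\subseteq G_j$ and $0$ otherwise. Thus $D'\le(q^2+1)^{2J}$. For fixed $a$ and $0\le i\le2J$,

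$$\binom{k_j}i=\sum_{\beta\subseteq a,\ |\beta|=i}v_{j\beta}.\tag{7}$$

So every polynomial in $k_j$ of degree at most $2J$ is a linear function of $v_j$.

Let $D=\lceil4\delta^{-2}\ln t\rceil$. Choose $u_1,\dots,u_t\in\{0,1\}^D$ so that the unit vectors $d_h=(2u_h-\mathbf1)/\sqrt D$ satisfy $|d_h\cdot d_{h'}|\le\delta$ for $h\ne h'$. Such vectors exist: for a random choice, Hoeffding's inequality shows that each pair fails with probability at most $2t^{-2}$.

Apply Lemma 1. The number of rows is $s+O\big((\log s)^{8J}\log t\big)$, with a constant depending only on $\epsilon$. This is within the stated bound for large $C$.

Let $\pi$ be the polynomial of degree at most $J$ with $\pi(0)=1$ and $\pi(1)=\dots=\pi(J)=-1$. Given $a$ and $g$, define

$$\varphi(h,j)=|g\cdot d_h|+(g\cdot d_h)\,\pi(k_j)+\kappa_j.$$

Here $\kappa_j=0$ if $k_j\le J$, and otherwise $\kappa_j$ is large enough to make $\varphi(h,j)>0$ for all $h$. The first term depends only on $h$ and the last only on $j$. By (7), the middle term is an affine function of $u_h$ times a linear function of $v_j$. So $\varphi$ extends to an affine function on $Q^*$.

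When $k_j\le J$ we have

$$\varphi(h,j)=|g\cdot d_h|\,(1+\sigma_h\tau_j).$$

Thus $\varphi\ge0$ on $V$, and with probability one its set of zeros is $Z$. If $Q^*$ has a formulation of size $M$, the sets of Lemma 2 therefore form a cover. Lemma 4 gives $M+1\ge(1-\epsilon/2)st$, so $M\ge(1-\epsilon)st$ for large $s$. Q. E. D.

The term $|g\cdot d_h|$ in this proof uses the variables $\lambda_h$. We can do without them at the price of more rows.

THEOREM 3. *Theorem 2 remains true with $Q$ in place of $Q^*$ if the bound on the number of rows is replaced by $s+(\log st)^C$.*

PROOF: Choose $J$ as before, let $\ell=\lceil\log st\rceil$, and choose a prime $q$ between $12\ell^2$ and $24\ell^2$. Take distinct polynomials $\chi_1,\dots,\chi_t$ and distinct polynomials $\psi_1,\dots,\psi_s$, all of degree less than $\ell$ over $GF(q)$. The $st$ sets

$$G_{hj}=\{(\omega,\chi_h(\omega),\psi_j(\omega))\mid\omega\in GF(q)\}$$

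form an $\ell$-design. Form $u_h$ from the graph of $\chi_h$, and $v_j$ from the graph of $\psi_j$, just as $v_j$ was formed from $G_j$ above. Lemma 1 gives an instance with at most $s+2+4(q^2+1)^{4J}$ rows, which is within the stated bound for large $C$.

A subset of $GF(q)^3$ lies in $G_{hj}$ exactly when its projections on coordinates $1,2$ and $1,3$ lie in the graphs of $\chi_h$ and $\psi_j$. For a subset with at most $2J$ elements, the indicator of this event is a coordinate of $u_h\otimes v_j$. As in (7), it follows that

$$\varphi(h,j)=\prod_{i=1}^J\big(|a\cap G_{hj}|-i\big)^2$$

extends to an affine function on $Q$.

Apply Lemma 4 to this design, with a single vector $d_1$ and with the $st$ pairs $(h,j)$ in the role of the indices $j$. If $\sigma_1=-1$, then $W$ is empty. If $\sigma_1=1$, then $Z$ is the set of zeros of $\varphi$. So the sets of Lemma 2 again form a cover, and $M+1\ge(1-\epsilon/2)st$. Q. E. D.

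The polyhedra of Lemma 1 are degenerate, but the nondegeneracy assumption of [3, Theorem 4] would not remove the lower bounds. Replace each $b^{(h)}$ by $b^{(h)}-(\eta,\dots,\eta^m)$, and suppose that formulations of size $M$ exist for a sequence $\eta\to0$. The points of $V$ remain feasible. Scale each nonzero slack vector on $V$ to have maximum $1$, and pass to a subsequence along which all the slack vectors converge.

If $\varphi$ is affine and nonnegative on the original polytope, then $\varphi+o(1)$ is nonnegative on the perturbed one. So it is a combination of the slack vectors and the constant $1$ with bounded nonnegative coefficients. In the limit, the supports of the limiting slack vectors, together with $V$, satisfy the conclusion of Lemma 2. Hence the lower bounds of Theorems 2 and 3 hold for the perturbed instances when $\eta$ is small.

THEOREM 4. *For every $\epsilon>0$ there is a $C$ such that, for all large $m$:*

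*(i) $f(m,t)\ge(1-\epsilon)mt$ if $2\le t\le2^{m/(\log m)^C}$;*

*(ii) $f(m,t)\le(1+\epsilon)t$ if $t\ge m2^{m-1}/\epsilon$;*

*(iii) if $2\le t\le2^{m^{1/C}}$, there is an instance with at most $m$ rows and $t$ right-hand sides in which every formulation of $Q$ has size at least $(1-\epsilon)mt$.*

*Moreover, for every $K$ there is a $\gamma>0$ such that $f(m,t)\ge Kt$ whenever $m$ is large and $2\le t\le2^{\gamma m}$.*

PROOF: Part (ii) follows from Theorem 1. For (i) and (iii) we may assume $\epsilon<1$. Use Theorems 2 and 3 with $\epsilon/2$, let $C_1\ge1$ be a constant that works in both, and take $s=\lceil(1-\epsilon/2)m\rceil$ and $C=2C_1$. In the stated ranges, the number of rows beyond the first $s$ is $o(m)$. So the instances have at most $m$ rows when $m$ is large, and they need size $(1-\epsilon/2)st\ge(1-\epsilon)mt$.

For the last statement, use Theorem 2 with $\epsilon=1/2$, its constant $C$, and a fixed $s\ge\max(C,2K,2)$. The instance has at most $m$ rows if $m\ge2s$ and $\log t\le m/(2(\log s)^C)$. Q. E. D.

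The last statement shows that the exponential term in Theorem 1 is necessary: no bound of the form $O(t)+2^{o(m)}$ holds for $Q^*$. We have not determined the order of $f(m,t)$ between the ranges of (i) and (ii). In particular, we do not know whether $f(m,t)=\Omega(mt)$ for $t=2^{\gamma m}$ with a small fixed $\gamma$. Nor do we know whether the range in (iii) can be extended to that in (i).
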